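# OPTIMAL TRANSPORT AND THE LIMIT OF THE PRIMAL-DUAL PATH FOR BINGHAM FLOW IN CONVEX PIPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stress of a Bingham fluid is undetermined inside the rigid plug, but the Tikhonov (Huber) regularization used in path-following methods selects one. We compute it in the plug, for nonzero steady flow driven by a constant pressure drop through a pipe of convex cross section. The plug is the sum of a convex set $K$ and a disc of the same area, and the selected multiplier is given by a formula involving the Brenier map from the disc onto $K$. This map also yields the limit of the central component of the inactive set and the contribution of the plug to the first order term of the path value functional. From the same structure we derive a correction, free of tuning parameters, which recovers the true plug from the regularized solution with error $O(\gamma^{-1/3})$, where $\gamma$ is the regularization parameter. Neither smoothness of the wall nor any hypothesis on the active sets is required.

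**Mathematics Subject Classification.** 76A05, 35J96, 49Q22, 49J40, 35R35.

*Keywords and phrases.* Bingham fluids, path-following methods, least norm multiplier, optimal transport, Monge–Ampère equation.

## 1. INTRODUCTION

A Bingham material pushed through a pipe shears near the wall and carries a rigid plug in its interior. In the plug the constitutive law only bounds the stress, so that many stress fields belong to the same flow. The variational theory goes back to [20], and we refer to [13] for regularity results.

In [10], De los Reyes and González add a Tikhonov term to the dual problem. They obtain a path $\gamma\mapsto(y_\gamma,q_\gamma)$ of velocities and multipliers, model the value functional $V(\gamma)$ along it, and display the inactive set $\mathcal I_\gamma$ at its end as the solid region. A standard argument shows that $q_\gamma$ tends to the multiplier $q_\infty$ of least $L^2$ norm, but gives no description of this field. We ask what it is, and what the inactive set actually approximates.

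The difficulty of locating yield surfaces from regularized models is discussed in [5,12]. Recently, Chen and Li [8] proved, for another smoothing and general data, that the set where the shear rate lies below a suitably tuned threshold converges in measure to the rigid zone. Their rate requires a margin condition. The least norm problem is one of scalar Hencky plasticity, for which we refer to [1]. On convex Cheeger sets, explicit admissible fields have been built from a cut-locus potential in [2]. These works do not identify $q_\infty$ in a noncircular plug.

In this paper we answer the question when the cross section is convex, the pressure drop $f$ is constant and the fluid moves. Let $g$ be the yield stress and $r=g/f$. The plug has the form $P=K+\overline B_r$, with $K$ convex and $|K|=|B_r|$. If $T$ is the optimal transport map from the disc $B_r$ onto $K$ for the quadratic cost, then

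$$q_\infty(\xi+T(\xi))=-f\xi\qquad\text{for }|\xi|\le r. \tag{1.1}$$

A single minimization formula extends (1.1) to all of $P$, and $q_\gamma\to q_\infty$ uniformly there. The central component $\mathcal I^0_\gamma$ of the inactive set converges to $(\mathrm{id}+T)(B_r)$. Up to a factor two, this is McCann's displacement midpoint [19] between the disc and $K$. The Wasserstein distance between these two sets enters the expansion of $V$.

Formula (1.1) also says that $x+q_\infty(x)/f$ sweeps out $K$. We prove that

$$P_\gamma:=\bigcup_{x\in\mathcal I_\gamma^0}\overline B_r\big(x+q_\gamma(x)/f\big) \tag{1.2}$$

locates the boundary of the true plug to within $O(\gamma^{-1/3})$. Differently from [8], no threshold is chosen and no margin condition is assumed, although our class of data is narrower.

Several ingredients are classical. The planar link between Laplace and Monge–Ampère equations goes back to Jörgens [17], and is analogous to Bonnet's theorem on parallel surfaces. The comparison with one-dimensional solutions is due to Chen and Huang [9] (see also [21]). We adapt it to tilted channel flows, uniformly in the regularization. Convexity of $P$ is obtained along the way. Once it is known, the decomposition $P=K+\overline B_r$ agrees with the description of convex Cheeger sets in [18].

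Section 2 fixes the setting. In Section 3 we derive an exact Monge–Ampère equation along the path, and in Section 4 we identify the limit of the path. Section 5 contains the error estimate for (1.2) and an example. One longer proof is deferred to the Appendix.

## 2. PROBLEM STATEMENT AND REGULARIZATION

Let $\bar y$ be the minimizer in $H_0^1(\Omega)$ of

$$J(y):=\int_\Omega\Big(\frac\mu2|\nabla y|^2+g|\nabla y|-fy\Big)dx,$$

and set $\bar V:=J(\bar y)$. The following hypothesis is in force throughout.

**Assumption 2.1.** The set $\Omega\subset\mathbb R^2$ is open, bounded and convex, $\mu$, $g$ and $f$ are positive constants, and $\bar y\not\equiv0$.

The last condition means that $f/g$ exceeds the Cheeger constant of $\Omega$ [20]. We shall see that $\bar y$ is continuous, and we call $P:=\{\bar y=\max\bar y\}$ the *plug*. We write $B_\rho(x)$ for open discs, $B_\rho:=B_\rho(0)$ and $B:=B_1$. The support function of a convex set $K$ is $h_K$.

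### 2.1. The primal-dual path

A *multiplier* is a field $q$ with

$$|q|\le g,\qquad \langle q,\nabla\bar y\rangle=g|\nabla\bar y|,\qquad -\operatorname{div}(\mu\nabla\bar y+q)=f.$$

The multipliers are the maximizers over $\{|q|\le g\}$ of a concave continuous dual functional $J^*$ on $L^2(\Omega)^2$, whose maximum is $\bar V$ ([10], Sect. 2.1). They form a closed convex set, and $q_\infty$ denotes its element of least norm.

For $\gamma>0$, replace $g|z|$ in $J$ by the Huber function, equal to $\frac\gamma2|z|^2$ for $\gamma|z|\le g$ and to $g|z|-\frac{g^2}{2\gamma}$ otherwise. Let $y_\gamma$ be the new minimizer and $V(\gamma)$ the minimum. By [10], Section 2.2,

$$V(\gamma)=\max_{|q|\le g}\Big\{J^*(q)-\frac1{2\gamma}\|q\|_{L^2}^2\Big\},\quad\text{attained at}\quad q_\gamma=\frac{g\gamma\nabla y_\gamma}{\max(g,\gamma|\nabla y_\gamma|)}.$$

The inactive set is $\mathcal I_\gamma:=\{\gamma|\nabla y_\gamma|<g\}$. We record the standard selection principle.

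**Lemma 2.2.** *As $\gamma\to\infty$, $q_\gamma\to q_\infty$ in $L^2$ and $\gamma(\bar V-V(\gamma))\to\frac12\|q_\infty\|_{L^2}^2$.*

*Proof.* The dual formula gives

$$\bar V-\frac{\|q_\infty\|^2}{2\gamma}\le V(\gamma)\le\bar V-\frac{\|q_\gamma\|^2}{2\gamma}.$$

Hence $\|q_\gamma\|\le\|q_\infty\|$ and $J^*(q_\gamma)\to\bar V$. Every weak cluster point is therefore a multiplier of norm at most $\|q_\infty\|$, and so equals $q_\infty$. The bound on the norms makes the convergence strong, and the second claim follows. □

### 2.2. Scaling

Measure lengths in units of $r=g/f$, velocities in units of $gr/\mu$ and stresses in units of $g$. This replaces $\gamma$ by $\gamma/\mu$ and allows us to assume from now on that

$$\mu=g=f=1.$$

Put $\varepsilon:=1/\gamma$, $u_\varepsilon:=-y_\gamma$ and $u_0:=-\bar y$. Let $\psi$ be the Huber function for $\gamma=1$, so that $\Pi:=\nabla\psi$ is the projection onto $\overline B$. Then $u_\varepsilon$ minimizes $\int_\Omega(W_\varepsilon(\nabla u)+u)\,dx$, where

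$$W_\varepsilon(z):=\tfrac12|z|^2+\varepsilon\psi(z/\varepsilon),\qquad W_0(z):=\tfrac12|z|^2+|z|.$$

Moreover, $q_\gamma=-\Pi(\nabla u_\varepsilon/\varepsilon)$ and $\mathcal I_\gamma=\{|\nabla u_\varepsilon|<\varepsilon\}$.

## 3. A MONGE–AMPÈRE EQUATION ALONG THE PATH

In this section we show that, near the plug, the Legendre transform of $u_\varepsilon$ solves a Monge–Ampère equation with explicit right hand side. We work first with smooth data and then pass to the limit.

### 3.1. Smooth approximations

A *pair* $(W,\mathcal O)$ consists of a bounded convex domain $\mathcal O$ and a function $W(z)=\frac12|z|^2+H(|z|)$. Here $H:\mathbb R\to\mathbb R$ is even, convex and $1$-Lipschitz, with $H(0)=0$. The distance between two pairs is the uniform distance between the functions plus the Hausdorff distance between the domains.

A pair is *smooth* if $H\in C^\infty$, $H''$ is bounded, and $\partial\mathcal O$ is $C^\infty$ with positive curvature. Every pair is a limit of smooth pairs.

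The *solution* $u$ of a pair is the minimizer of $\int_{\mathcal O}(W(\nabla u)+u)\,dx$ in $H_0^1(\mathcal O)$, extended by zero. It satisfies $u\le0$ and

$$\operatorname{div}\sigma=1\quad\text{for some }\sigma\in\partial W(\nabla u). \tag{3.1}$$

For a smooth pair, $I\le D^2W\le CI$. Elliptic theory [14] then gives $u\in C^\infty(\overline{\mathcal O})$, $u<0$ in $\mathcal O$, and $\nabla u\neq0$ on $\partial\mathcal O$.

We use the comparison principle in the following form.

**(C)** If $u,U\in H^1(\mathcal O)\cap C(\overline{\mathcal O})$ solve (3.1), then each component of $\{U>u\}\cap\mathcal O$, and each component of $\{U<u\}\cap\mathcal O$, has a boundary point on $\partial\mathcal O$ at which $U\ne u$.

Indeed, otherwise we could test both equations with the restriction of $U-u$ to that component, and strong monotonicity of $\partial W$ would give a contradiction.

For smooth $W$ and $b,c\in\mathbb R$, equation (3.1) has the entire *channel solutions*

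$$U(x)=\beta(x_1)+bx_2,\qquad \partial_1W(\beta'(x_1),b)=x_1-c, \tag{3.2}$$

with $\beta$ convex.

**Lemma 3.1.** *The solution of any pair belongs to $C(\mathbb R^2)\cap C^1(\mathcal O)\cap H^2_{\rm loc}(\mathcal O)$. If $(W_k,\mathcal O_k)\to(W,\mathcal O)$, the solutions converge uniformly and in $C^1_{\rm loc}(\mathcal O)$.*

*Proof.* Consider first a smooth pair, and let $L=\operatorname{diam}\mathcal O$. Compare $u$ with the channel solution, with $b=0$, that vanishes on the sides of a supporting strip of width $L$. Its slope is at most $L/2$, so $|\nabla u|\le L/2$ on $\partial\mathcal O$.

Every derivative $\partial_eu$ solves $\operatorname{div}(D^2W(\nabla u)\nabla\partial_eu)=0$ and obeys the maximum principle. Thus $|\nabla u|\le L/2$ and $|\sigma|\le1+L/2$ in $\mathcal O$. For $\zeta\in C_c^\infty(\mathcal O)$, two integrations by parts give

$$\int\zeta^2|D^2u|^2\le\sum_i\int\zeta^2\langle\partial_i\sigma,\nabla\partial_iu\rangle=\sum_i\int\big\langle\sigma,\partial_i(\partial_iu\,\nabla\zeta^2)\big\rangle\le C(\zeta,L)\big(1+\|\zeta D^2u\|_{L^2}\big).$$

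This is an $H^2_{\rm loc}$ bound independent of $W$. By the maximum principle, the oscillation of $\partial_eu$ on a disc is at most its oscillation on any larger concentric circle. Integrating over these circles yields

$$\big(\operatorname{osc}_{B_\rho(x)}\partial_eu\big)^2\log(R/\rho)\le C\int_{B_R(x)}|D^2u|^2 .$$

Hence the solutions of a convergent sequence of smooth pairs are precompact, both uniformly and in $C^1_{\rm loc}$. The energies pass to the limit by dominated convergence, and comparison with functions in $C_c^\infty(\mathcal O)$ identifies each cluster point as the solution of the limit pair. The estimates therefore hold for all pairs, and the same argument applies to arbitrary sequences. □

### 3.2. Nondegeneracy of the Hessian

We recall the theorem of Hartman and Wintner [16]. Let $D$ solve a planar linear elliptic equation with smooth coefficients on a connected open set, with $D(x_0)=0$ and $D\not\equiv0$. Then $D$ vanishes at $x_0$ to a finite order $n$. Near $x_0$ there are $n$ positive and $n$ negative sectors, which alternate, and $\nabla D\ne0$ in a punctured neighborhood of $x_0$.

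**Lemma 3.2.** *Let $u$ be the solution of a smooth pair, and suppose that $D^2u(x_0)e_2=0$ at some $x_0\in\mathcal O$. Let $U$ be the channel solution that agrees with $u$ to first order at $x_0$. Then at least three components of $\{U>u\}\cap\mathcal O$ have $x_0$ on their boundary.*

*Proof.* Both Hessians at $x_0$ are multiples of $e_1\otimes e_1$, and the equation forces them to coincide. The difference $D=U-u$ solves a linear elliptic equation. It is not identically zero, since $U$ is affine on vertical chords, whereas $u$ is negative on them and vanishes at their ends. Thus $D$ has at least three positive sectors at $x_0$.

If two of them belonged to the same component, a Jordan curve in $\{D>0\}\cup\{x_0\}$ would enclose a negative sector. This contradicts (C). □

We combine this with the following observation, valid for any pair with solution $u$.

**(O)** If $U\in C^1(\mathbb R^2)$ solves (3.1) and is a convex function of $x_1$ alone, then $\{U>u\}\cap\mathcal O$ has at most two components.

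Indeed, $\{U>0\}\cap\mathcal O$ is a union of at most two convex sets. They lie in $\{U>u\}$, and by (C) every component meets one of them.

**Lemma 3.3.** *The solution of a smooth pair has exactly one critical point.*

*Proof.* At a degenerate critical point, Lemma 3.2 would apply after a rotation, with $b=0$, and contradict (O). So all critical points are nondegenerate.

Deform $\mathcal O$ into a disc by linear interpolation of support functions. The solutions vary continuously in $C^2$ up to the boundary, where their gradients do not vanish. The number of critical points is therefore constant. In the disc $\sigma=x/2$, and this number is one. □

The next result extends the nondegeneracy to a range of slopes that does not shrink with the regularization.

**Proposition 3.4.** *For every $t>0$ there is $\delta>0$ such that the solution of any smooth pair within distance $\delta$ of $(W_0,\Omega)$ satisfies*

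$$\det D^2u\ne0\quad\text{on }\{u\le-t,\ |\nabla u|\le\delta\}.$$

*Proof.* See the Appendix. □

### 3.3. The Legendre transform

For a convex function $v$, let $\mathcal Mv(E):=|\partial v(E)|$ be its Monge–Ampère measure. We use three standard facts [11,15].

- The measure $\mathcal Mv$ is weakly continuous under locally uniform convergence.
- If $\mathcal Mv\ge\mathcal Mv'$ in a bounded open set and $v\le v'$ on its boundary, then $v\le v'$ inside.
- In the plane, $v$ is $C^1$ if $\mathcal Mv$ has a density lying between two positive constants.

A direct computation gives

$$\mathcal MW_\varepsilon=\Big(1+\frac1\varepsilon\Big)^2\chi_{B_\varepsilon}\,dz+\Big(1+\frac1{|z|}\Big)\chi_{\mathbb R^2\setminus B_\varepsilon}\,dz,\qquad \mathcal MW_0=\pi\delta_0+\Big(1+\frac1{|z|}\Big)dz. \tag{3.3}$$

By the Morse–Sard theorem of [3], almost every value of a planar function in $C^1\cap W^{2,1}_{\rm loc}$ is regular. We may thus fix $t\in(0,\max\bar y)$, as small as we wish, such that $\nabla u_0\neq0$ on $\{u_0=-t\}$. Define

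$$\Theta_\varepsilon(z):=\max_{x\in\overline\Omega}\{\langle z,x\rangle-u_\varepsilon(x)\},\qquad v_\varepsilon:=\Theta_\varepsilon-W_\varepsilon .$$

**Theorem 3.5.** *There is $\delta>0$ such that the following holds for $0\le\varepsilon\le\delta/2$. We have $|\nabla u_\varepsilon|>\delta$ on $\{u_\varepsilon=-t\}$, and*

$$\partial\Theta_\varepsilon(z)=\{x:\ u_\varepsilon(x)<-t,\ \nabla u_\varepsilon(x)=z\}\quad\text{for }|z|<\delta. \tag{3.4}$$

*Moreover, $v_\varepsilon$ is convex in $B_\delta$ and*

$$\mathcal Mv_\varepsilon=\mathcal MW_\varepsilon\quad\text{in }B_\delta. \tag{3.5}$$

*Proof.* By Lemma 3.1, we can take $\delta$ in Proposition 3.4 so small that all pairs within distance $\delta$ of $(W_0,\Omega)$ satisfy

$$|\nabla u|>\delta\ \text{ on }\{u=-t\},\qquad \min u+\delta\operatorname{diam}\mathcal O<-t. \tag{3.6}$$

**For smooth pairs:** The set $N=\{u\le-t,\ |\nabla u|\le\delta\}$ is compact, nonempty and contained in $\{u<-t\}$. By Proposition 3.4, $\nabla u:N\to\overline B_\delta$ is a local homeomorphism, hence a covering. By Lemma 3.3 it has one sheet.

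For $|z|\le\delta$, any maximizer of $\langle z,x\rangle-u(x)$ over $\overline{\mathcal O}$ lies in $\{u<-t\}$, by (3.6). It is therefore the unique point of $N$ where $\nabla u=z$. Consequently $S:=D^2u$ is positive definite on $N$, and the Legendre transform $\Theta$ is smooth in $B_\delta$, with $\nabla\Theta=(\nabla u|_N)^{-1}$ and $D^2\Theta=S^{-1}$.

Let $A=D^2W(z)$. Equation (3.1) reads $\operatorname{tr}(AS)=1$, so the eigenvalues of $A^{1/2}SA^{1/2}$ are $\kappa$ and $1-\kappa$, with $0<\kappa<1$. Those of $A^{-1/2}(S^{-1}-A)A^{-1/2}$ are then

$$\frac{1-\kappa}\kappa\qquad\text{and}\qquad\frac\kappa{1-\kappa}.$$

They are positive and their product is one. Thus $\Theta-W$ is convex and $\det D^2(\Theta-W)=\det D^2W$.

**Passage to the limit:** Approximate $(W_\varepsilon,\Omega)$ by smooth pairs, with solutions $u^k$ and transforms $\Theta^k$. Since $\Theta^k\to\Theta_\varepsilon$ locally uniformly, we obtain the convexity of $v_\varepsilon$ and (3.5).

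If $x$ belongs to the right hand side of (3.4), then $x=\nabla\Theta^k(\nabla u^k(x))$ for large $k$. Hence $x\in\partial\Theta_\varepsilon(z)$.

Conversely, let $x\in\partial\Theta_\varepsilon(z)$, and let $z_k$ minimize $\Theta^k(\cdot)-\langle x,\cdot\rangle+\frac12|\cdot-z|^2$. Then $z_k\to z$ and $x_k:=\nabla\Theta^k(z_k)\to x$. From $u^k(x_k)\le-t$ and $\nabla u^k(x_k)=z_k$ we get $u_\varepsilon(x)\le-t$ and $\nabla u_\varepsilon(x)=z$. Equality $u_\varepsilon(x)=-t$ is excluded by (3.6). □

**Corollary 3.6.** *The compact convex set $K:=\partial v_0(0)$ has area $\pi$, and $P=K+\overline B$. Furthermore, $\nabla\bar y\ne0$ on $\{0<\bar y<\max\bar y\}$.*

*Proof.* The area is given by (3.3) and (3.5). By the sum rule and (3.4),

$$K+\overline B=\partial\Theta_0(0)=\{u_0<-t,\ \nabla u_0=0\}.$$

This set is convex, so $u_0$ is constant on it. As it contains $P$, it equals $P$. The last claim follows because $t$ can be arbitrarily small. □

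## 4. THE LIMIT OF THE PATH

We now magnify equation (3.5) at the scale $|z|\sim\varepsilon$ of the regularization. The limit problem is one of optimal transport.

### 4.1. The transport map

By Brenier's theorem [4], there is an a.e. unique gradient of a convex function that carries Lebesgue measure on $B$ to Lebesgue measure on $K$. This map $T$ minimizes the quadratic transport cost, whose minimum is

$$d_W^2(B,K):=\int_B|T(\xi)-\xi|^2\,d\xi .$$

Both sets being convex, Caffarelli's theorems [6,7] show that $T$ is a homeomorphism of $\overline B$ onto $K$ and a smooth diffeomorphism between the interiors. Its inverse is the Brenier map from $K$ to $B$.

**Lemma 4.1.** *At most one convex function $\varphi:\mathbb R^2\to\mathbb R$ satisfies*

$$\varphi(0)=0,\qquad\mathcal M\varphi=\chi_B\,dz,\qquad\partial\varphi(\mathbb R^2)\subset K. \tag{4.1}$$

*Such a function is $C^1$, with $\nabla\varphi=T$ on $\overline B$ and $\nabla\varphi\in\partial K$ outside $B$. Its conjugate $\varphi^*$ is finite exactly on $K$, and $\nabla\varphi^*=T^{-1}$ in $\operatorname{int}K$.*

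*Proof.* The domain of $\varphi^*$ is a convex subset of $K$ of area $\pi$, so it contains $\operatorname{int}K$. The map $\nabla\varphi^*$ carries Lebesgue measure on $K$ to $\mathcal M\varphi$, and hence equals $T^{-1}$. Thus $\varphi^*$ is Lipschitz on $K$ and is determined by $\min\varphi^*=-\varphi(0)=0$. This proves uniqueness.

Suppose that $\varphi^*$ is affine on a segment of $K$. If the segment meets the interior, $T^{-1}$ is constant on it. If it lies in $\partial K$, then $T^{-1}$ maps its relative interior into the intersection of $\partial B$ with a line. Both cases contradict injectivity. So $\varphi^*$ is strictly convex on $K$, and $\varphi$ is $C^1$. The remaining claims follow from the equivalence $\eta=\nabla\varphi(z)\Leftrightarrow z\in\partial\varphi^*(\eta)$. □

For small $\varepsilon>0$, the function $v_\varepsilon$ is $C^1$ in $B_\delta$, by (3.3) and (3.5). Set

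$$\varphi_\varepsilon(z):=\frac{v_\varepsilon(\varepsilon z)-v_\varepsilon(0)}{\varepsilon},\qquad|z|<\delta/\varepsilon.$$

**Proposition 4.2.** *As $\varepsilon\to0$, $\varphi_\varepsilon$ converges in $C^1_{\rm loc}(\mathbb R^2)$ to the solution $\varphi$ of (4.1).*

*Proof.* We have $v_\varepsilon\to v_0$ uniformly in $B_\delta$. Hence the gradients $\nabla\varphi_\varepsilon(z)=\nabla v_\varepsilon(\varepsilon z)$ are locally bounded, and their cluster points lie in $\partial v_0(0)=K$. The density of $\mathcal M\varphi_\varepsilon$ is $(1+\varepsilon)^2$ in $B$ and $\varepsilon^2+\varepsilon/|z|$ outside. Every locally uniform cluster point of $\varphi_\varepsilon$ therefore satisfies (4.1). By Lemma 4.1 the whole family converges. Since the limit is $C^1$, the gradients of these convex functions converge locally uniformly. □

### 4.2. The multiplier and the inactive set

For $x\in P=K+\overline B$, define

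$$w(x):=\min_{|\xi|\le1}\Big\{\frac12|\xi|^2+\varphi^*(x-\xi)\Big\}, \tag{4.2}$$

and let $p(x)$ be the unique minimizer. Put $\mathcal I_\infty:=(\mathrm{id}+T)(B)$. Both $p$ and $\mathcal I_\infty$ depend on $K$ alone.

**Theorem 4.3.** *Let Assumption 2.1 hold, in the units of Section 2.2. As $\gamma\to\infty$:*

(i) *$q_\gamma\to q_\infty=-p$ uniformly on $P$. In particular,*
$$q_\infty(\xi+T(\xi))=-\xi\quad\text{for }|\xi|\le1.$$
*On $P\setminus\mathcal I_\infty$ we have $|q_\infty(x)|=1$ and $x+q_\infty(x)\in\partial K$.*

(ii) *$\gamma(\max y_\gamma-y_\gamma)\to w$ locally uniformly in $\operatorname{int}P$.*

(iii) *For large $\gamma$, the function $y_\gamma$ has a single maximum point. The component $\mathcal I_\gamma^0$ of $\mathcal I_\gamma$ containing it is the Jordan domain*
$$\mathcal I_\gamma^0=(\mathrm{id}+T_\gamma)(B_{1+1/\gamma}),$$
*where $T_\gamma$ is an area preserving gradient of a convex function. It converges to $\mathcal I_\infty$ in Hausdorff distance and in measure. On the other components of $\mathcal I_\gamma$, $y_\gamma\to0$ uniformly.*

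*Proof.* Let $u_\varepsilon(x)<-t$ and $|\nabla u_\varepsilon(x)|<\delta$, and write $z=\nabla u_\varepsilon(x)/\varepsilon$. From (3.4) and $\Theta_\varepsilon=v_\varepsilon+W_\varepsilon$ we obtain

$$x=\nabla\varphi_\varepsilon(z)+\Pi(z)+\varepsilon z,\qquad q_\gamma(x)=-\Pi(z), \tag{4.3}$$

$$\frac{u_\varepsilon(x)-\min u_\varepsilon}{\varepsilon}=\langle z,x\rangle-\varphi_\varepsilon(z)-\psi(z)-\frac\varepsilon2|z|^2. \tag{4.4}$$

By Lemma 3.1, these identities hold on all of $P$ for small $\varepsilon$, and $\varepsilon z\to0$ uniformly there.

Take $x_\varepsilon\to x$ in $P$, with corresponding points $z_\varepsilon$. Along a subsequence, $\Pi(z_\varepsilon)\to\xi\in\overline B$ and $\nabla\varphi_\varepsilon(z_\varepsilon)=\nabla v_\varepsilon(\varepsilon z_\varepsilon)\to\eta\in K$. By (4.3), $x=\xi+\eta$. After a further extraction, one of two cases occurs.

**If $z_\varepsilon\to z$:** Here $\xi=\nabla\psi(z)$ and $\eta=\nabla\varphi(z)$. Note that $\psi^*=\frac12|\cdot|^2$ on $\overline B$. For every decomposition $x=\xi'+\eta'$ with $|\xi'|\le1$, Fenchel's inequality gives

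$$\tfrac12|\xi'|^2+\varphi^*(\eta')\ge\langle z,x\rangle-\psi(z)-\varphi(z), \tag{4.5}$$

with equality at $(\xi,\eta)$. Hence $\xi=p(x)$, and the right hand side of (4.4) tends to $w(x)$. If $x\notin\mathcal I_\infty$, then $|z|\ge1$, so $|\xi|=1$ and $\eta\in\partial K$.

**If $|z_\varepsilon|\to\infty$:** Here $z_\varepsilon/|z_\varepsilon|\to\xi$. Monotonicity of $\nabla\varphi_\varepsilon$ gives $\langle\eta-\nabla\varphi(z'),\xi\rangle\ge0$ for every $z'$. Since $\nabla\varphi$ maps onto $K$, we get $\langle\eta,\xi\rangle=h_K(\xi)$ and $\langle x,\xi\rangle=h_K(\xi)+1$. Thus $\eta\in\partial K$, $x\in\partial P$, and $x=\xi+\eta$ is the only decomposition of $x$ in $\overline B+K$. Again $\xi=p(x)$.

We have shown that $-q_\gamma(x_\varepsilon)\to p(x)$ whenever $x_\varepsilon\to x$ in the compact set $P$. The convergence is therefore uniform, and Lemma 2.2 identifies the limit with $q_\infty$. Taking $z=\xi\in\overline B$ in (4.5) shows that $p(\xi+T(\xi))=\xi$. This proves (i). Only the first case can occur when $x\in\operatorname{int}P$, which proves (ii).

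For (iii), put $X_\varepsilon(z):=\nabla\varphi_\varepsilon(z)+(1+\varepsilon)z$. By (3.4), $X_\varepsilon(0)$ is the only minimum point of $u_\varepsilon$, and

$$\mathcal I_\gamma\cap\{u_\varepsilon<-t\}=X_\varepsilon(B).$$

The map $X_\varepsilon$ is continuous and strongly monotone on $\overline B$, so $X_\varepsilon(B)$ is a Jordan domain. It is a component of $\mathcal I_\gamma$, because $\mathcal I_\gamma$ does not meet $\{u_\varepsilon=-t\}$. The stated representation holds with $T_\gamma(\xi):=\nabla\varphi_\varepsilon(\xi/(1+\varepsilon))$, whose potential has Monge–Ampère density one.

By Proposition 4.2, $X_\varepsilon\to\mathrm{id}+T$ uniformly on $\overline B$. This gives Hausdorff convergence. By stability of the winding number, it also gives pointwise convergence of the characteristic functions off the curve $(\mathrm{id}+T)(\partial B)$. That curve is rectifiable, since $T$ maps $\partial B$ homeomorphically onto the convex curve $\partial K$. It thus has zero area, and convergence in measure follows.

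Finally, $0\le y_\gamma<t$ on the other components, and $t$ can be chosen arbitrarily small. □

### 4.3. Path value functional

In [10] the function $V$ is modeled by $C_1-C_2/(\mu+\gamma)-G/\gamma$, with fitted coefficients. The next result gives a geometric meaning to the true coefficient of $1/\gamma$.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3,*

$$|P|-|\mathcal I_\infty|=\int_{\partial B}\big(h_K(\theta)-\langle T(\theta),\theta\rangle\big)\,d\theta, \tag{4.6}$$

$$\int_P\big(1-|q_\infty|^2\big)\,dx=\frac{3\pi}2+\int_K|\eta|^2\,d\eta-d_W^2(B,K). \tag{4.7}$$

*If, in addition, $\bar y>0$ a.e. in $\Omega$, then*

$$V(\gamma)=\bar V-\frac1{2\gamma}\Big(|\Omega|-\frac{3\pi}2-\int_K|\eta|^2\,d\eta+d_W^2(B,K)\Big)+o(1/\gamma). \tag{4.8}$$

*Proof.* In $B$ we have $\det(I+DT)=2+\operatorname{div}T$, with $\operatorname{div}T\ge0$. Applying the divergence theorem on $B_s$ and letting $s\uparrow1$, we find

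$$|\mathcal I_\infty|=2\pi+\int_{\partial B}\langle T(\theta),\theta\rangle\,d\theta.$$

The formulas of Steiner and Cauchy give $|P|=2\pi+\int_{\partial B}h_K\,d\theta$, and (4.6) follows.

In the same way, Theorem 4.3(i) yields

$$\int_P(1-|q_\infty|^2)\,dx=\int_B(1-|\xi|^2)(2+\operatorname{div}T)\,d\xi=\pi+2\int_B\langle\xi,T(\xi)\rangle\,d\xi .$$

Expanding the square in $d_W^2(B,K)$ gives (4.7).

If $\bar y>0$ a.e., Corollary 3.6 shows that $|q_\infty|=1$ a.e. outside $P$. Then (4.8) follows from Lemma 2.2. □

**Remark 4.5.** The additional hypothesis excludes stagnant zones. By comparison with radial flows, it holds whenever $\Omega$ is a union of open discs of radius greater than $2$.

## 5. RECOVERY OF THE PLUG

By (4.6), the inactive set loses part of the plug unless every $\theta\in\partial B$ is an outer normal to $K$ at $T(\theta)$. In this section we show that the correction (1.2) restores the missing part.

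### 5.1. Error estimate

**Theorem 5.1.** *Under the hypotheses of Theorem 4.3, there is $C>0$, independent of $\gamma$, such that for all large $\gamma$ the set*

$$P_\gamma=\bigcup_{x\in\mathcal I_\gamma^0}\overline B_1\big(x+q_\gamma(x)\big)$$

*satisfies*

$$K+\overline B_{1-C\gamma^{-1/3}}\ \subset\ P_\gamma\ \subset\ K+\overline B_{1+C\gamma^{-1/3}}.$$

*Proof.* Translate $\Omega$ so that $\overline B_{r_0}\subset K$ for some $r_0>0$, and write $\tilde v_\varepsilon:=v_\varepsilon-v_\varepsilon(0)$. By (4.3), the set of centers $x+q_\gamma(x)$ is within Hausdorff distance $\varepsilon$ of $K_\varepsilon:=\nabla v_\varepsilon(B_\varepsilon)$. It suffices to prove that $K_\varepsilon$ is within Hausdorff distance $C\varepsilon^{1/3}$ of $K$.

**Step 1: a uniform estimate.** The constitutive relations imply

$$\langle q_\gamma-q_\infty,\nabla y_\gamma-\nabla\bar y\rangle\ge(|q_\gamma|-1)|\nabla y_\gamma|\ge-\varepsilon .$$

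Let $e=\pm(y_\gamma-\bar y)$ and $E_s=\{e>s\}$ for $s\geq0$. Testing both equations with $(e-s)_+$ gives $\int_{E_s}|\nabla e|^2\le\varepsilon|E_s|$. By the embedding $W_0^{1,1}\subset L^2$,

$$(s'-s)|E_{s'}|^{1/2}\le C\varepsilon^{1/2}|E_s|\qquad\text{for }s'>s.$$

Stampacchia's iteration yields $\|u_\varepsilon-u_0\|_\infty\le C\varepsilon^{1/2}$. Consequently,

$$|\tilde v_\varepsilon-\tilde v_0|\le C\varepsilon^{1/2}\quad\text{in }B_\delta. \tag{5.1}$$

**Step 2: the tangent cone of $v_0$.** We claim that, for small $|z|$ and $\eta\in\partial v_0(z)$,

$$h_K(z)\le\tilde v_0(z)\le\langle\eta,z\rangle\le h_K(z)+C|z|^{3/2}. \tag{5.2}$$

The first two inequalities follow from convexity. For the third, it is enough to show that $\omega:=\operatorname{dist}(\eta,K)\le C|z|^{1/2}$. Suppose $\omega>0$, and let

$$v^*(\eta'):=\max_{|z'|\le\delta/2}\{\langle\eta',z'\rangle-\tilde v_0(z')\}.$$

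This convex function is nonnegative, vanishes on $K$, and satisfies $v^*(\eta)\le\langle\eta,z\rangle-h_K(z)\le\omega|z|$.

Let $L-r_0$ bound the subgradients of $v_0$ on $\overline B_{\delta/2}$, and put $\lambda=\omega/(2L)$. The disc $(1-\lambda)\eta+\lambda B_{r_0}$ lies in the convex hull of $K\cup\{\eta\}$ and within distance $\omega/2$ of $\eta$. It is therefore disjoint from $K$, and $0\le v^*\le\omega|z|$ on it.

On the concentric disc of half the radius, the subgradients of $v^*$ have length at most $R:=4L|z|/r_0$. For small $|z|$ we have $R<\delta/2$, so this smaller disc is contained in $\partial v_0(\overline B_R\setminus\{0\})$. By (3.3) and (3.5), its area is at most $C|z|$. Hence $\omega^2\le C|z|$, as claimed.

**Step 3: barriers.** For $\frac12\le s\le2$, define

$$b_s(z):=s^3\,\tilde v_0(z/s^2).$$

Away from the origin, $\mathcal Mb_s$ has density $s^{-2}+1/|z|$. By (5.2), for $|z|\le\rho_0$ with $\rho_0$ small,

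$$s\,h_K(z)\le b_s(z)\le s\,h_K(z)+C|z|^{3/2}. \tag{5.3}$$

For fixed $z$, the function $s\mapsto b_s(z)$ is Lipschitz. With $z'=z/s^2$ and $\eta\in\partial v_0(z')$, its derivative satisfies, for a.e. $s$,

$$\partial_sb_s(z)=s^2\big(3\tilde v_0(z')-2\langle\eta,z'\rangle\big)\ge h_K(z)-C|z|^{3/2}\ge\tfrac12r_0|z|,$$

after reducing $\rho_0$ if necessary.

Take $\lambda=C_1\varepsilon^{1/2}$ with $C_1$ large. By (5.1), $b_{1-\lambda}\le\tilde v_\varepsilon\le b_{1+\lambda}$ on $\partial B_{\rho_0}$. On $\overline B_\varepsilon$, all three functions are $O(\varepsilon)$. In the annulus between,

$$\mathcal Mb_{1+\lambda}\le\mathcal M\tilde v_\varepsilon\le\mathcal Mb_{1-\lambda}.$$

The comparison principle gives $b_{1-\lambda}-C\varepsilon\le\tilde v_\varepsilon\le b_{1+\lambda}+C\varepsilon$ in $B_{\rho_0}$. Together with (5.3), this implies

$$|\tilde v_\varepsilon-h_K|\le C_0\varepsilon\quad\text{on }\overline B_\rho,\qquad\rho:=\varepsilon^{2/3}. \tag{5.4}$$

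**Step 4: the two inclusions.** Let $\eta=\nabla v_\varepsilon(z)$ with $|z|<\varepsilon$. For every unit vector $\theta$, convexity and (5.4) give

$$\langle\eta,\rho\theta-z\rangle\le\tilde v_\varepsilon(\rho\theta)-\tilde v_\varepsilon(z)\le\rho h_K(\theta)+C\varepsilon .$$

Thus $\operatorname{dist}(\eta,K)\le C\varepsilon^{1/3}$.

Conversely, call $\eta$ *deep* if the closed disc of radius $2C_0\varepsilon^{1/3}$ about $\eta$ lies in $K$. For such a point, (5.4) shows that $\tilde v_\varepsilon-\langle\eta,\cdot\rangle$ is positive on $\partial B_\rho$. Since this function vanishes at the origin, it has an interior minimum, and so $\eta\in\nabla v_\varepsilon(B_\rho)$. On the other hand,

$$|\nabla v_\varepsilon(B_\rho)\setminus K_\varepsilon|\le\mathcal MW_\varepsilon(B_\rho\setminus B_\varepsilon)\le3\pi\varepsilon^{2/3}.$$

Hence every disc of radius $2\varepsilon^{1/3}$ consisting of deep points meets $K_\varepsilon$.

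Given $\eta_0\in K$, put $\kappa=2(C_0+1)\varepsilon^{1/3}/r_0$. Because $(1-\kappa)\eta_0+\kappa\overline B_{r_0}\subset K$, there is such a disc centered at $(1-\kappa)\eta_0$. Therefore $\operatorname{dist}(\eta_0,K_\varepsilon)\le C\varepsilon^{1/3}$. □

### 5.2. Example

In a circular pipe, $K=\overline B$ and $T=\mathrm{id}$. We recover the familiar field $q_\infty=-x/2$ on the plug $\overline B_2$, and (4.6) vanishes.

To see that the correction can be substantial, let $E$ be the closed elliptical region with semiaxes $a$ and $1/a$, and let $\Omega=E+B$. We now allow $r=g/f$ to vary. Since $|E|=\pi$, the Cheeger constant of $\Omega$ is one [18], and the fluid moves exactly when $r<1$.

The plug is $K_r+\overline B_r$, where $K_r\subset E+\overline B_{1-r}$ and $|K_r|=\pi r^2$. Thus $K_r\to E$ as $r\uparrow1$. By compactness and Lemma 4.1, the rescaled transport maps converge uniformly on $\overline B$ to the linear map $\operatorname{diag}(a,1/a)$. The set $\mathcal I_\infty$ therefore tends to the ellipse with semiaxes $1+a$ and $1+1/a$, and

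$$\lim_{r\uparrow1}\frac{|\mathcal I_\infty|}{|P|}=\frac{\pi(1+a)(1+1/a)}{2\pi+\operatorname{Per}(E)}.$$

The right hand side tends to $\pi/4$ as $a\to\infty$. In such pipes the inactive set misses more than a fifth of the plug for all large $\gamma$, whereas $P_\gamma$ converges to the whole plug.

### 5.3. Conclusions

- For nonzero flow in a convex pipe under constant pressure drop, the multiplier selected in the plug is determined by the optimal transport of a disc onto $K$. The same map gives the limit of the central inactive set and the contribution of the plug to the first order term of $V$.
- The true plug can be recovered from one regularized solution by (1.2). We do not claim that the exponent $1/3$ is optimal.
- Nonconvex pipes, variable $f$ and the multiplier in stagnant zones at the wall are not covered by these results.

## A. APPENDIX

*Proof of Proposition 3.4.* Suppose the assertion fails. Then there are smooth pairs $(W_k,\mathcal O_k)\to(W_0,\Omega)$, with solutions $u_k$, and points $x_k$ such that

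$$u_k(x_k)\le-t,\qquad\nabla u_k(x_k)\to0,\qquad\det D^2u_k(x_k)=0.$$

Rotate each $\mathcal O_k$ so that $D^2u_k(x_k)e_2=0$. Along a subsequence, this only replaces $\Omega$ by a rotated copy. By Lemma 3.1 we may also assume that $x_k\to x_0\in\Omega$. Let $U_k$ be the channel solutions of Lemma 3.2, with parameters $b_k$ and $c_k$.

**The limit channel flow:** We have $b_k\to0$, and $c_k$ is bounded, so we may assume $c_k\to c$. The convex functions $W_k(\cdot,b_k)$ converge to $s\mapsto\frac12s^2+|s|$. The inverses of their derivatives thus converge locally uniformly to $s\mapsto\operatorname{sign}(s)(|s|-1)_+$. It follows that

$$U_k\to U_0:=m_0+\tfrac12\big(|x_1-c|-1\big)_+^2\quad\text{in }C^1_{\rm loc}(\mathbb R^2).$$

Since $\nabla U_0(x_0)=0$, we have $m_0=U_0(x_0)=u_0(x_0)\le-t$. The function $U_0$ solves (3.1) for $W_0$, with $\sigma=(x_1-c)e_1$. Set $D:=U_0-u_0$ and $D_k:=U_k-u_k$. By (O), the set $\{D>0\}\cap\Omega$ has at most two components.

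**Choice of a level:** Consider

$$Z:=\{x\in\Omega:\ m_0<U_0(x)<0,\ D(x)=0,\ \nabla D(x)=0\}.$$

At a point of $Z$ we have $\nabla u_0=\nabla U_0\ne0$. Nearby, equation (3.1) is uniformly elliptic with smooth coefficients, so $u_0$ is smooth and $D$ solves a linear elliptic equation. By Hartman–Wintner, either the point is isolated in $Z$, or $D$ vanishes near it.

Assume the latter, and let $\ell$ be the open vertical chord of $\Omega$ through the point. On $\ell$, both $U_0$ and $\nabla U_0$ are constant. The set of points of $\ell$ near which $D$ vanishes is open. It is also closed in $\ell$, since any limit point belongs to $Z$ and is a zero of infinite order. Hence $u_0=U_0<0$ along the whole chord, contradicting the boundary condition.

So $Z$ is countable, and we can fix $\tau\in(m_0,0)\setminus U_0(Z)$.

**Persistence of three components:** By Lemma 3.2, the set $\{D_k>0\}\cap\mathcal O_k$ has distinct components $\mathcal C_k^1,\mathcal C_k^2,\mathcal C_k^3$ with $x_k$ on their boundaries. By (C), each also has a boundary point where $U_k>0$. Since $U_k(x_k)<\tau$ for large $k$, there are points $x_k^i\in\mathcal C_k^i$ with $U_k(x_k^i)=\tau$.

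These satisfy $u_k(x_k^i)<\tau<0$. Along a subsequence they therefore converge to points $x^i\in\Omega$, with $U_0(x^i)=\tau$ and $D(x^i)\ge0$. We claim that there are fixed points $a^i\in\{D>0\}\cap\Omega$ such that $a^i\in\mathcal C_k^i$ for all large $k$.

If $D(x^i)>0$, uniform convergence allows us to take $a^i=x^i$.

If $D(x^i)=0$, then $\nabla D(x^i)\ne0$ by the choice of $\tau$. Choose a unit vector $e$ and $h>0$ such that $\partial_eD>0$ on $\overline B_{2h}(x^i)\subset\Omega$, and put $a^i=x^i+he$. Then $D(a^i)>0$. By $C^1_{\rm loc}$ convergence, $D_k$ increases along the segment from $x_k^i$ to $x_k^i+he$, so this segment lies in $\mathcal C_k^i$. For large $k$, its endpoint belongs to a fixed disc about $a^i$ on which $D_k>0$. This proves the claim.

Two of the three points $a^i$ lie in the same component of $\{D>0\}\cap\Omega$, and can be joined there by a compact path. For large $k$, this path lies in $\{D_k>0\}\cap\mathcal O_k$. Two of the components $\mathcal C_k^i$ must then coincide, which is a contradiction. □

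## REFERENCES

[1] J.-F. Babadjian and G.A. Francfort, Continuity equation and characteristic flow for scalar Hencky plasticity. arXiv:2005.07612.

[2] G. Bouchitté and M. Phan, Calibration for minimal surfaces with free boundary and Cheeger-type problems. arXiv:2511.03322.

[3] J. Bourgain, M.V. Korobkov and J. Kristensen, On the Morse–Sard property and level sets of Sobolev and BV functions. *Rev. Mat. Iberoam.* **29** (2013) 1–23.

[4] Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* **44** (1991) 375–417.

[5] G.R. Burgos, A.N. Alexandrou and V. Entov, On the determination of yield surfaces in Herschel–Bulkley fluids. *J. Rheol.* **43** (1999) 463–483.

[6] L.A. Caffarelli, The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* **5** (1992) 99–104.

[7] L.A. Caffarelli, Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* **45** (1992) 1141–1151.

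[8] C. Chen and C. Li, Recovery of switching sets from neural approximations of nonsmooth PDEs. arXiv:2612.21175.

[9] J.-T. Chen and W.-H. Huang, Convexity of capillary surfaces in the outer space. *Invent. Math.* **67** (1982) 253–259.

[10] J.C. De los Reyes and S. González, Path following methods for steady laminar Bingham flow in cylindrical pipes. *ESAIM: M2AN* **43** (2009) 81–117.

[11] A. Figalli, *The Monge–Ampère Equation and Its Applications*. European Mathematical Society (2017).

[12] I.A. Frigaard and C. Nouar, On the usage of viscosity regularisation methods for visco-plastic fluid flow computation. *J. Non-Newtonian Fluid Mech.* **127** (2005) 1–26.

[13] M. Fuchs and G. Seregin, *Variational Methods for Problems from Plasticity Theory and for Generalized Newtonian Fluids*, Lecture Notes in Mathematics **1749**. Springer (2000).

[14] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*. Springer (2001).

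[15] C.E. Gutiérrez, *The Monge–Ampère Equation*. Birkhäuser (2001).

[16] P. Hartman and A. Wintner, On the local behavior of solutions of non-parabolic partial differential equations. *Amer. J. Math.* **75** (1953) 449–476.

[17] K. Jörgens, Über die Lösungen der Differentialgleichung $rt-s^2=1$. *Math. Ann.* **127** (1954) 130–134.

[18] B. Kawohl and T. Lachand-Robert, Characterization of Cheeger sets for convex subsets of the plane. *Pacific J. Math.* **225** (2006) 103–118.

[19] R.J. McCann, A convexity principle for interacting gases. *Adv. Math.* **128** (1997) 153–179.

[20] P.P. Mosolov and V.P. Miasnikov, Variational methods in the theory of the fluidity of a viscous-plastic medium. *J. Appl. Math. Mech.* **29** (1965).

[21] S. Sakaguchi, Uniqueness of critical point of the solution to the prescribed constant mean curvature equation over convex domain in $\mathbb R^2$, in *Recent Topics in Nonlinear PDE IV*. North-Holland (1989) 129–151.
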